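\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\Ep}{\mathcal E^{\phi}}
\newcommand{\fz}{f_{\mathbf z}}
\newcommand{\bfz}{\bar f_{\mathbf z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Pairwise Ranking with Kernels:\\ An Elementary Proof of the Oracle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast learning rates of Lei and Shi for regularized pairwise ranking rest on a general oracle inequality. Its proof uses Talagrand's inequality, peeling, chaining and the theory of degenerate $U$-processes. We give a short, self-contained proof that uses none of these. A single exponential bound for independent observations, obtained by comparing a random sign with a Gaussian half-space, is applied three times to the two halves of the sample. The resulting inequality is stronger than the original and needs only one of its two capacity conditions. We also recover the learning rates for Gaussian kernels.
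\end{abstract}

\section{Introduction}

In pairwise ranking one observes the features of two objects and predicts which has the larger label. Let $\X\subset\R^d$ be compact, let $\mathcal Y\subset\R$, and let $P$ be a distribution on $\Z=\X\times\mathcal Y$ with marginal $P_\X$. A \emph{ranking rule} $f:\X^2\to\R$ places $z=(x,y)$ above $z'=(x',y')$ when $f(x,x')\ge0$. With $P^2=P\otimes P$, its \emph{ranking risk} is
\[
\mathcal R(f)=P^2\{y>y',\ f(x,x')<0\}+P^2\{y<y',\ f(x,x')\ge0\}.
\]
We write $\nu h$ for the integral of a function $h$ against a measure $\nu$. For a loss $\phi:\mathcal Y\times\mathcal Y\times\R\to[0,\infty)$, put $\phi_f(z,z')=\phi(y,y',f(x,x'))$. The \emph{excess ranking risk} and the \emph{excess $\phi$-ranking risk} are
\[
\mathcal E(f)=\mathcal R(f)-\inf_g\mathcal R(g),\qquad
\Ep(f)=P^2\phi_f-\inf_gP^2\phi_g,
\]
where $g$ runs over all measurable rules.

Let $K$ be a measurable kernel on $\X^2$ whose reproducing kernel Hilbert space (RKHS) $(\HK,\|\cdot\|)$ consists of skew-symmetric functions, so that $f(x,x')=-f(x',x)$. Given $\lambda>0$ and an i.i.d.\ sample $Z_i=(X_i,Y_i)$, $1\le i\le n$, from $P$, we study
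\begin{equation}\label{estimator}
\fz\in\mathop{\arg\min}_{f\in\HK}\big\{U_n\phi_f+\lambda\|f\|^2\big\},
\qquad U_nv:=\frac1{n(n-1)}\sum_{i\ne j}v(Z_i,Z_j).
\end{equation}

The main theorem of Lei and Shi \cite[Theorem 1]{LS} is an oracle inequality for $\fz$. The difficulty is that its variance hypothesis does not concern the excess loss $v$ itself, but only the projection
\[
Qv(z):=\int v(z,z')\,dP(z').
\]
The classical reduction of $U_n$ to an average over independent pairs loses this information. The established remedy is Hoeffding's decomposition, followed by separate theories for its linear and degenerate parts. Our contributions are as follows.
\begin{itemize}
\item We bound the exponential moment of a penalized empirical process by a determinant (Lemma \ref{iid}). The proof reduces to a Gaussian integral. As it covers all scales at once, no localization or further concentration inequality is needed.
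\item We show that this lemma also controls the $U$-process, with only $Qv$ in the variance term (Proposition \ref{pairs}). The oracle inequality follows, with smaller numerical constants and fewer hypotheses (Theorem \ref{main}).
\item For Gaussian kernels we estimate the determinant from a power series, and recover the rates of \cite{LS} without covering numbers of the RKHS (Theorem \ref{rates}).
\end{itemize}

Section \ref{sec:results} states the results and Section \ref{sec:related} compares them with earlier work. Section \ref{sec:proof} contains the whole proof of the oracle inequality. Section \ref{sec:gauss} applies it to Gaussian kernels.

\section{Main Results}\label{sec:results}

We follow the usual measurability convention that $\HK$ is separable. This is automatic for continuous kernels, and it is implicit in \cite{LS}, where Talagrand's inequality is applied to suprema over $\HK$. For $M>0$, let $\bar u=\max\{-M,\min\{u,M\}\}$ denote truncation, applied pointwise to functions.

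\begin{assumption}\label{loss}
There are $M,B,L,V>0$ and $\tau\in[0,1]$ with the following properties. For all $y,y',u$ we have $\phi(y,y',\bar u)\le\phi(y,y',u)$, and on $[-M,M]$ the function $\phi(y,y',\cdot)$ is $L$-Lipschitz and bounded by $B$. The risk $P^2\phi_f$ has a measurable minimizer $f^*$. For every measurable skew-symmetric $f$, the function $\phi_f$ is symmetric and
\begin{equation}\label{variance}
P(Q\phi_{\bar f}-Q\phi_{f^*})^2\le V\,\Ep(\bar f)^\tau .
\end{equation}
\end{assumption}

The entropy number $e_i$ of an operator is the infimum of the radii for which $2^{i-1}$ balls cover the image of the unit ball. Let $P^m_{\mathbf x}$ be the empirical measure of $m$ independent draws from $P_\X$.

\begin{assumption}\label{capacity}
There are $a>0$ and $p\in(0,1)$ such that, for every $m\ge1$, almost surely
\[
e_i\big(\mathrm{id}:\HK\to L_2(P^m_{\mathbf x}\otimes P_\X)\big)\le a\,i^{-1/(2p)},\qquad i\ge1.
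\]
\end{assumption}

\begin{theorem}\label{main}
Let Assumptions \ref{loss} and \ref{capacity} hold, let $n\ge2$ and $\lambda,t>0$, and let $f_0\in\HK$ satisfy $\|\phi_{f_0}\|_\infty\le B_0$. Put
\[
\mathcal A=\lambda\|f_0\|^2+\Ep(f_0),\qquad
\Lambda=C_p\,\frac{a^{2p}L^{2p}}{\lambda^pn},\qquad C_p=\frac{10^5\cdot16^p}{1-p}.
\]
With probability at least $1-3e^{-t}$, the quantity $\Gamma:=\lambda\|\fz\|^2+\Ep(\bfz)$ satisfies
\begin{equation}\label{oracle}
\Gamma\le\max\bigg\{8\mathcal A+\frac{12B_0t}{n},\
\big(\Lambda V^{1-p}\big)^{\frac1{2-\tau-p+p\tau}},\
\Lambda B^{1-p},\
\Big(\frac{1728Vt}{n}\Big)^{\frac1{2-\tau}},\
\frac{576Bt}{n}\bigg\}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 1 of \cite{LS} makes both of our assumptions, with $(a,p)=(a_1,p_1)$. It further requires a convex loss, $V\ge B^{2-\tau}$, a second entropy bound with parameters $(a_2,p_2)$ for the empirical measure on pairs, and $a_j\ge B$, $p_j<1/2$. Writing $\Lambda_j=(a_jL)^{2p_j}/(\lambda^{p_j}n)$, it asserts that with probability at least $1-(c_0+5)e^{-t}$,
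\begin{align*}
\Gamma\le{}&8\mathcal A+6c_1(\Lambda_1V^{1-p_1})^{\frac1{2-\tau-p_1+p_1\tau}}
+(6c_2+3c_3t)\Lambda_1B^{1-p_1}+3c_4t\Lambda_2B^{1-p_2}\\
&+\Big(\frac{1872Vt}{n}\Big)^{\frac1{2-\tau}}+\frac{(900B+456B_0+3c_5)t}{n},
\end{align*}
where the $c_i$ do not depend on $\lambda,n,t$. This follows term by term from \eqref{oracle}, with $6c_1=6c_2=8\cdot10^5$ and $c_0=c_3=c_4=c_5=0$. Theorem 2 of \cite{LS} is its specialization to margin-based losses.
\end{remark}

We turn to Gaussian kernels. For $w=(x,x')$ and $w'$ in $\X^2$, and with $|\cdot|$ the Euclidean norm, set
\[
\widetilde K^\sigma(w,w')=e^{-|w-w'|^2/\sigma^2},\qquad
K^\sigma(w,w')=\tfrac12\widetilde K^\sigma((x,x'),w')-\tfrac12\widetilde K^\sigma((x',x),w').
\]
Let $\eta_+(w)$ and $\eta_-(w)$ be the conditional probabilities of $y>y'$ and $y<y'$, and let $\eta=\eta_+-\eta_-$. Let $\Delta(w)$ be the distance from $w$ to $\{w'\in\X^2:\sgn\eta(w')\ne\sgn\eta(w)\}$. The hinge loss $\max\{0,1-\sgn(y-y')u\}$ has $f^*=\sgn\eta$. The square loss $(1-\sgn(y-y')u)^2$ has $f^*=\eta/(\eta_++\eta_-)$, where $0/0=0$. For both we take $M=1$.

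\begin{assumption}\label{geometry}
There are $C_\X,C_*,\varrho>0$ and $q\in[0,\infty]$ such that $\X$ is covered by at most $C_\X u^{-\varrho}$ sup-norm balls of radius $u$ for all $u\in(0,1]$, and $P_\X^2\{|\eta|\le u\}\le C_*u^q$ for all $u>0$.
\end{assumption}

The second condition always holds with $q=0$. For $q=\infty$, expressions in $q$ are read as limits. The symbol $\lesssim$ hides constants independent of $n$, $t$, $\sigma$ and $p$.

\begin{theorem}[The rates of {\cite[Theorems 3 and 4]{LS}}]\label{rates}
Let Assumption \ref{geometry} hold, and let $K=K^\sigma$, $\lambda=n^{-b}$, $n\ge2$ and $t\ge1$. Each bound below holds with probability at least $1-3e^{-t}$.
\begin{enumerate}
\item[(i)] For the hinge loss, suppose that $\int_{\{\Delta<u\}}|\eta|\,dP_\X^2\le C_{**}u^\beta$ for all $u>0$, where $\beta\ge0$. Let $\gamma=\frac{q+1}{\beta(q+2)+2\varrho(q+1)}$, $\sigma=n^{-\gamma}$ and $b\ge(2d+\beta)\gamma$. Then
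\[
\mathcal E(\bfz)\le\Ep(\bfz)\lesssim t\,n^{-\beta\gamma}\log^{2d+1}n.
\]
\item[(ii)] For the square loss, suppose that $f^*$ has a bounded extension $g\in L_2(\R^{2d})$ such that, for some $C,\alpha>0$ and $m=\lfloor\alpha\rfloor+1$,
\begin{equation}\label{besov}
\Big\|\sum_{j=0}^m(-1)^j\binom mj g(\cdot+jh)\Big\|_{L_2(P_\X^2)}\le C|h|^\alpha,\qquad h\in\R^{2d}.
\end{equation}
Let $\sigma=n^{-1/(2\alpha+2\varrho)}$ and $b\ge\frac{\alpha+d}{\alpha+\varrho}$. Then
\[
\mathcal E(\bfz)\lesssim\Ep(\bfz)^{\frac{q+1}{q+2}}
\lesssim\big(t\,n^{-\frac{\alpha}{\alpha+\varrho}}\log^{2d+1}n\big)^{\frac{q+1}{q+2}}.
\]
\end{enumerate}
\end{theorem}

Condition \eqref{besov} is the Besov condition of \cite{LS}, whose proof also uses the boundedness of the extension. We do not track numerical constants in this application.

\section{Discussions on Related Work}\label{sec:related}

Cl\'emen\c con, Lugosi and Vayatis \cite{CLV} showed that a variance bound on the projection gives fast rates in ranking, and Rejchel \cite{Rej} developed this for convex losses. Lei and Shi \cite{LS} follow the same route through Hoeffding's decomposition. For the linear part they use Talagrand's inequality, peeling and an entropy bound for local Rademacher averages \cite[Chapter 7]{SC}. For the degenerate part they use randomization of $U$-processes \cite{PG}, moment inequalities for Rademacher chaos \cite{AG} and a second chaining argument \cite{NP}. The comparison function $f_0$ is handled by Arcones' inequality \cite{Arc}. None of these results is used here.

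The closest later result known to us is that of Zhou, Huang, Feng, Wang and Zhou \cite{ZHF}. It keeps two entropy conditions and assumes a variance bound for the excess loss itself. On the other hand it covers general hypothesis classes, including neural networks, whereas our argument needs a Hilbert space. The recent analysis of pairwise quantile regression in \cite{TCG} also passes through a degenerate $U$-process.

Several ingredients of our proof have earlier sources. Averaging over permutations is due to Hoeffding \cite{Hoe}. Replacing localization by a negative quadratic term, which is symmetrized along with the process, is the offset method of Liang, Rakhlin and Sridharan \cite{LRS}. Kanade, Rebeschini and Va\v skevi\v cius \cite{KRV} obtained exponential tails for that method from an exponential Efron--Stein inequality.

The sum in Lemma \ref{comparison} is a penalized Shtarkov sum. Gr\"unwald and Mehta \cite{GM} relate such sums to excess risk. Their Gaussian counterpart is the Wills functional, for which Mourtada \cite{Mou} proved a contraction theorem, used in learning theory in \cite{BRS}. Lemma \ref{comparison} is a sign-to-Gaussian analogue of that theorem. Its proof treats one coordinate and two maximizers at a time, as do the contraction principles of Ledoux and Talagrand \cite{LT} and Maurer \cite{Mau}. The log-determinant is familiar from Gaussian process prediction \cite{SKF}, and the volume argument in Lemma \ref{entropy} is classical \cite{CS}. What we add is the direct route from this comparison to Lemma \ref{iid}, and from that lemma to pairs.

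In Section \ref{sec:gauss}, the variance, calibration and smoothing arguments are condensed from \cite{LS}, which builds on \cite{SC,HS}; see also \cite{ES}. Splitting the domain into cells of size $\sigma$ is borrowed from the covering number estimates of \cite{SF}.

\section{Proof of the General Oracle Inequality}\label{sec:proof}

Throughout this section $k=\lfloor n/2\rfloor\ge n/3$. We denote by $P_k$ and $P_k'$ the empirical measures of $Z_1,\dots,Z_k$ and of $Z_{k+1},\dots,Z_{2k}$.

\subsection{Error Decomposition}

For $f\in\HK$ put $v_f=\phi_{\bar f}-\phi_{\bar f_0}$. By Assumption \ref{loss}, $v_f$ is symmetric and
\begin{equation}\label{lipschitz}
|v_f|\le B,\qquad |v_f(z,z')-v_g(z,z')|\le L\,|(f-g)(x,x')|.
\end{equation}

\begin{proposition}\label{decomposition}
With probability at least $1-e^{-t}$,
\[
\Gamma\le2\mathcal A+\frac{3B_0t}{n}+(P^2-U_n)v_{\fz}.
\]
\end{proposition}

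\begin{proof}
The function $\psi=\phi_{f_0}-\phi_{\bar f_0}$ takes values in $[0,B_0]$. Truncation and \eqref{estimator} give $\lambda\|\fz\|^2+U_nv_{\fz}\le\lambda\|f_0\|^2+U_n\psi$, that is,
\[
\Gamma\le\mathcal A-P^2\psi+U_n\psi+(P^2-U_n)v_{\fz}.
\]
We may assume $B_0>0$. The statistic $kU_n\psi$ is the average of $\sum_{i\le k}\psi(Z_i,Z_{k+i})$ over all permutations of the sample. By Jensen's inequality and $e^u\le1+2u$ on $[0,1]$,
\[
\E e^{kU_n\psi/B_0}\le\big(P^2e^{\psi/B_0}\big)^k\le e^{2kP^2\psi/B_0}.
\]
Hence $U_n\psi\le2P^2\psi+B_0t/k$ with probability at least $1-e^{-t}$. Finally, $P^2\psi\le\mathcal A$.
\end{proof}

\subsection{Bounding Sums of Independent Terms}

In this subsection $F$ is a finite subset of a finite-dimensional Euclidean space $H$, and $\Phi$ is the standard normal distribution function. For a positive semi-definite operator $S$ on $H$, we call $b:F\to\R$ \emph{$S$-Lipschitz} if
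\[
|b(f)-b(g)|^2\le\langle S(f-g),f-g\rangle\qquad\text{for all }f,g\in F.
\]

\begin{lemma}\label{comparison}
If $b_i$ is $S_i$-Lipschitz for $1\le i\le m$, then for every $\kappa>0$,
\[
\sum_{\varepsilon\in\{\pm1\}^m}\max_{f\in F}\,e^{-\kappa\|f\|^2/2}\prod_{i=1}^m\Phi(\varepsilon_ib_i(f))
\le\det\Big(I+\kappa^{-1}\sum_{i=1}^mS_i\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $A_i=S_i^{1/2}$ and let $\varphi$ be the standard Gaussian density on $H$. We claim that, for any weights $c:F\to[0,\infty)$,
\begin{equation}\label{onestep}
\max_fc(f)\Phi(b_i(f))+\max_gc(g)\Phi(-b_i(g))\le\int_H\max_fc(f)\varphi(y-A_if)\,dy.
\end{equation}
Let $f,g$ attain the two maxima on the left, and take a unit vector $e$ with $\langle e,A_i(f-g)\rangle=\|A_i(f-g)\|$. The half-space $\{y:\langle e,A_if-y\rangle\le b_i(f)\}$ has mass $\Phi(b_i(f))$ under $\varphi(\cdot-A_if)$. Under $\varphi(\cdot-A_ig)$ it has mass $\Phi(b_i(f)-\|A_i(f-g)\|)\le\Phi(b_i(g))$. Choosing $f$ on this half-space and $g$ on its complement proves \eqref{onestep}.

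Apply \eqref{onestep} for $i=1,\dots,m$ in turn, each time absorbing the other factors into $c$. With $Af=(A_1f,\dots,A_mf)$, the sum in the lemma is at most
\[
(2\pi)^{-m\dim H/2}\int_{H^m}\exp\Big(-\frac12\min_{f\in H}\big\{\kappa\|f\|^2+\|y-Af\|^2\big\}\Big)\,dy.
\]
The minimum is $\langle(I+\kappa^{-1}AA^*)^{-1}y,y\rangle$. So this Gaussian integral equals $\det(I+\kappa^{-1}AA^*)^{1/2}=\det(I+\kappa^{-1}A^*A)^{1/2}$, and $A^*A=\sum_iS_i$.
\end{proof}

Fix $\mu>0$. For a family $h=(h_f)_{f\in F}$ of bounded measurable functions on $\Z$, define
\[
\Xi(h)=k\max_{f\in F}\big\{(P-P_k)h_f-4Ph_f^2-\mu\|f\|^2\big\}.
\]
Define $\Xi'(h)$ in the same way with $P_k'$ in place of $P_k$.

\begin{lemma}\label{iid}
Suppose that $|h_f|\le1/32$ and that $f\mapsto h_f(z)$ is $S(z)$-Lipschitz for almost every $z$, where $S$ is integrable with mean $PS$. Then
\[
\E e^{\Xi(h)}\le\det(I+4\mu^{-1}PS).
\]
\end{lemma}

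\begin{proof}
We begin with a scalar inequality. Since $81\pi\le256$, the function $\chi(u)=\sqrt{\pi/2}\,(u-2u^2)$ is $\sqrt2$-Lipschitz on $[-\frac1{32},\frac1{32}]$. For $u,u'$ in this interval, $b=\chi(u')-\chi(u)$ therefore satisfies $b^2/2\le(u'-u)^2\le2u^2+2u'^2$. If $G$ is standard normal, then $\E|G|=\sqrt{2/\pi}$, and Jensen's inequality gives
\begin{equation}\label{scalar}
e^{u'-u-4u'^2}=e^{b\sqrt{2/\pi}-2u^2-2u'^2}\le\E e^{b|G|-b^2/2}=2\Phi(b).
\end{equation}

Let $\tilde Z_1,\dots,\tilde Z_k$ be a fresh sample, and put $b_i(f)=\chi(h_f(\tilde Z_i))-\chi(h_f(Z_i))$. By Jensen's inequality, replacing $P$ in $\Xi(h)$ by the empirical measure of the fresh sample can only increase $\E e^{\Xi(h)}$. Apply \eqref{scalar} to each of the $k$ resulting factors. Exchanging $Z_i$ and $\tilde Z_i$ changes the sign of $b_i$ and preserves the joint law, so averaging over these exchanges gives
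\[
\E e^{\Xi(h)}\le\E W,\qquad
W:=\sum_{\varepsilon\in\{\pm1\}^k}\max_{f\in F}\,e^{-k\mu\|f\|^2}\prod_{i=1}^k\Phi(\varepsilon_ib_i(f)).
\]
Here $b_i$ is $2k\mu R_i$-Lipschitz, where $R_i=2(S(Z_i)+S(\tilde Z_i))/(k\mu)$. Set
\[
\Sigma=\sum_i\E R_i=4\mu^{-1}PS,\qquad
\ell_i=\tr\big((I+\Sigma)^{-1}R_i\big),\qquad
\ell=\sum_i\E\ell_i=\tr\big((I+\Sigma)^{-1}\Sigma\big).
\]
Let $J=\{i:\ell_i\le1\}$. Use $\Phi\le1$ for $i\notin J$ and Lemma \ref{comparison} for the remaining indices. Then bound the concave function $\log\det$ by its tangent at $I+\Sigma$. This yields
\begin{align*}
W\le2^{k-|J|}\det\Big(I+\sum_{i\in J}R_i\Big)^{1/2}
&\le\det(I+\Sigma)^{1/2}e^{-\ell/2}\,2^{k-|J|}\prod_{i\in J}e^{\ell_i/2}\\
&\le\det(I+\Sigma)^{1/2}e^{-\ell/2}\prod_{i=1}^k(1+\ell_i).
\end{align*}
The $\ell_i$ are independent, so the last product has mean at most $e^\ell$. Finally, $\ell\le\log\det(I+\Sigma)$, because $x/(1+x)\le\log(1+x)$ for $x\ge0$.
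\end{proof}

\subsection{Bounding the Pairwise Term}

Let $H$ be a finite-dimensional subspace of $\HK$. For a probability measure $\nu$ on $\X$, define the positive semi-definite operator $T_\nu$ on $H$ by
\[
\langle T_\nu f,f\rangle=(\nu\otimes P_\X)f^2=(P_\X\otimes\nu)f^2.
\]
The two integrals agree by skew-symmetry. Assumption \ref{capacity} will be used only through the next lemma.

\begin{lemma}\label{entropy}
Under Assumption \ref{capacity}, the bound
\begin{equation}\label{logdet}
\log\det(I+sT_\nu)\le D(s):=\frac{3}{1-p}(4sa^2)^p,\qquad s>0,
\end{equation}
holds almost surely for $\nu=P^m_{\mathbf x}$, for each $m\ge1$. It also holds for $\nu=P_\X$.
\end{lemma}

\begin{proof}
Let $\nu=P^m_{\mathbf x}$ and $N=(4sa^2)^p$, and let $x_1\ge x_2\ge\cdots$ be the eigenvalues of $sT_\nu$. The image of the unit ball in $L_2(\nu\otimes P_\X)$ contains an ellipsoid with semi-axes $\sqrt{x_1/s},\dots,\sqrt{x_j/s}$. Comparing its $j$-dimensional volume with that of $2^{i-1}$ covering balls gives
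\[
\prod_{l\le j}(4x_l)\le4^{i-1}(N/i)^{j/p},\qquad i\ge1,\quad j\le\dim H.
\]
Taking $i=\lceil N\rceil$ shows that $\prod_{x_l\ge1}(1+x_l)\le4^N$. Taking $i=j$ shows that $x_j\le(N/j)^{1/p}$. Hence
\[
\sum_j\log(1+x_j)\le N\log4+\int_0^\infty\min\{1,(N/u)^{1/p}\}\,du=N\log4+\frac N{1-p}\le D(s).
\]
The operators $T_{\delta_{X_i}}$ are i.i.d., and they are bounded by the case $m=1$. Their averages $T_{P^m_{\mathbf x}}$ therefore converge almost surely to $T_{P_\X}$, which proves the last assertion.
\end{proof}

The idea of the next proof is that, once one half of the sample is frozen, the statistic is an ordinary empirical mean over the other half. Its variance term involves an empirical version of $Qv_f$. At each point $z$, the error of that version is again an ordinary empirical process.

\begin{proposition}\label{pairs}
Let $0<\theta\le1/(64B)$, $\mu>0$ and $D=D(16\theta^2L^2/\mu)$. With probability at least $1-2e^{-t}$, every $f\in\HK$ satisfies
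\[
(P^2-U_n)v_f\le16\theta P(Qv_f)^2+\frac{2\mu}{\theta}\|f\|^2+\frac{2D+t}{k\theta}.
\]
\end{proposition}

\begin{proof}
Put $u_f=\theta v_f$, so that $|u_f|\le1/64$. By Markov's inequality it suffices to show
\begin{equation}\label{goal}
\E\exp\Big(k\sup_f\big\{(P^2-U_n)u_f-16P(Qu_f)^2-2\mu\|f\|^2\big\}\Big)\le2e^{2D}.
\end{equation}
The expression in braces is continuous in $f$. By separability and monotone convergence we may restrict $f$ to a finite set $F$, whose span we call $H$. Moreover, $U_n$ is the average of $P_k\otimes P_k'$ over all permutations of the sample. By Jensen's inequality we may thus replace $U_n$ by $P_k\otimes P_k'$.

\emph{Step 1: splitting.} Define
\[
\widehat Qu_f(z)=P_k'u_f(z,\cdot),\qquad \xi_f=Qu_f-\widehat Qu_f,\qquad
\Omega(z)=k\max_{f\in F}\big\{16\xi_f(z)^2-\mu\|f\|^2\big\}.
\]
Since $u_f$ is symmetric,
\[
(P^2-P_k\otimes P_k')u_f=(P-P_k)\widehat Qu_f+(P-P_k')Qu_f.
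\]
The definitions of $\Xi$, $\Xi'$ and $\Omega$, together with $(\widehat Qu_f)^2\le2(Qu_f)^2+2\xi_f^2$, give
\begin{align*}
(P-P_k)\widehat Qu_f&\le\tfrac1k\,\Xi(\widehat Qu)+8P(Qu_f)^2+8P\xi_f^2+\mu\|f\|^2,\\
(P-P_k')Qu_f&\le\tfrac1{2k}\,\Xi'(2Qu)+8P(Qu_f)^2+\tfrac\mu2\|f\|^2,\\
8P\xi_f^2&\le\tfrac1{2k}\,P\Omega+\tfrac\mu2\|f\|^2.
\end{align*}
So the exponent in \eqref{goal} is at most $\Xi(\widehat Qu)+\frac12\Xi'(2Qu)+\frac12P\Omega$.

\emph{Step 2: three applications of Lemma \ref{iid}.} Consider the families
\[
\widehat Qu_f\ \ \text{(with $P_k'$ frozen)},\qquad 2Qu_f,\qquad
\zeta u_f(z,\cdot)\ \ \text{(with $z=(x,y)$ and $|\zeta|\le2$ fixed)}.
\]
By \eqref{lipschitz} and the Cauchy--Schwarz inequality, each satisfies the hypotheses of Lemma \ref{iid} with $PS\preceq4\theta^2L^2T_\nu$. Here $\nu$ is, respectively, the $\X$-marginal of $P_k'$, the measure $P_\X$, and $\delta_x$. Lemma \ref{entropy} covers all three. Thus, almost surely and for almost every $z$,
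\begin{equation}\label{three}
\E\big[e^{\Xi(\widehat Qu)}\,\big|\,P_k'\big]\le e^D,\qquad
\E e^{\Xi'(2Qu)}\le e^D,\qquad
\E e^{\Xi'(\zeta u(z,\cdot))}\le e^D.
\end{equation}

\emph{Step 3: the square.} Let $c=\int_{-1}^1e^{-k\zeta^2/64}d\zeta$. Since $|32\xi_f(z)|\le1$,
\[
c\,e^{16k\xi_f(z)^2}\le e^{16k\xi_f(z)^2}\int_{-2}^2e^{-k(\zeta-32\xi_f(z))^2/64}d\zeta
=\int_{-2}^2e^{k\zeta\xi_f(z)-k\zeta^2/64}d\zeta.
\]
Also $\xi_f(z)=(P-P_k')u_f(z,\cdot)$ and $|u_f|\le1/64$, so
\[
k\zeta\xi_f(z)-k\mu\|f\|^2\le\Xi'(\zeta u(z,\cdot))+k\zeta^2/1024.
\]
Combine these two displays, maximize over $f$, and use the third bound in \eqref{three}:
\[
c\,\E e^{\Omega(z)}\le e^D\int_{-2}^2e^{-k\zeta^2/256}d\zeta=2c\,e^D.
\]
Both $\Xi'(2Qu)$ and $P\Omega$ depend only on $P_k'$. Conditioning on $P_k'$ and using the convexity of the exponential, we conclude that
\[
\E e^{\Xi(\widehat Qu)+\frac12\Xi'(2Qu)+\frac12P\Omega}
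\le e^D\cdot\tfrac12\,\E\big[e^{\Xi'(2Qu)}+Pe^{\Omega}\big]\le\tfrac32e^{2D}.\qedhere
\]
\end{proof}

It remains to choose $\theta$ and $\mu$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $r$ be the right-hand side of \eqref{oracle}, and take
\[
\frac1\theta=\max\{64B,\ 192Vr^{\tau-1}\},\qquad \mu=\frac{\theta\lambda}{48},
\qquad\text{so that}\quad D=\frac3{1-p}\Big(\frac{3072\,\theta a^2L^2}{\lambda}\Big)^p.
\]
The conclusions of Propositions \ref{decomposition} and \ref{pairs} both hold with probability at least $1-3e^{-t}$. Suppose that they hold and that $\Gamma>r$. Then $\Ep(\bfz)\le\Gamma$ and $\Ep(\bar f_0)\le\mathcal A\le\Gamma$. Applying \eqref{variance} to $\fz$ and to $f_0$ gives $P(Qv_{\fz})^2\le4V\Gamma^\tau$. Therefore
\[
\Gamma\le\Big(2\mathcal A+\frac{3B_0t}n\Big)+64\theta V\Gamma^\tau+\frac{\Gamma}{24}+\frac{3t}{n\theta}+\frac{6D}{n\theta}.
\]
The first term is at most $r/4$, and the second is at most $r^{1-\tau}\Gamma^\tau/3\le\Gamma/3$. For the last two, the definition of $r$ and the identity $1+(1-\tau)(1-p)=2-\tau-p+p\tau$ give
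\[
\frac{3t}{n\theta}=\max\Big\{\frac{192Bt}n,\frac{576Vt}{nr^{1-\tau}}\Big\}\le\frac r3,
\qquad
\frac{6D}{n\theta}\le\frac{18\cdot192}{10^5}\,\Lambda\max\{B,Vr^{\tau-1}\}^{1-p}\le\frac r{24}.
\]
Hence $\Gamma\le\frac38\Gamma+\frac58r$, which contradicts $\Gamma>r$.
\end{proof}

\section{Deriving the Learning Rates for Gaussian Kernels}\label{sec:gauss}

We use one standard fact \cite[Theorem 4.21]{SC}. If a kernel equals $\langle\Psi(w),\Psi(w')\rangle$ for a map $\Psi$ into a Hilbert space, then its RKHS consists of the functions $\langle c,\Psi(\cdot)\rangle$, and the norm of such a function is the least norm of a representing vector $c$.

Exchanging $x$ and $x'$ is a unitary involution of $\mathcal H_{\widetilde K^\sigma}$, and $K^\sigma$ is the reproducing kernel of its $(-1)$-eigenspace. So $\mathcal H_{K^\sigma}$ is the subspace of skew-symmetric functions in $\mathcal H_{\widetilde K^\sigma}$, with the same norm. Below, Assumption \ref{geometry} is in force, $0<\sigma\le1$, and unmarked integrals are taken against $P_\X^2$.

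\subsection{Determinant Estimate for Pairwise Gaussian Kernels}

\begin{proposition}\label{gaussdet}
For $K=K^\sigma$ and every $p\in(0,1)$, the bound \eqref{logdet} holds for all $H$ and $\nu$ with $a^{2p}=Cp^{-2d-1}\sigma^{-2\varrho}$, where $C$ depends only on $d$ and $C_\X$.
\end{proposition}

\begin{proof}
Partition $\X^2$ into at most $C_\X^2\sigma^{-2\varrho}$ cells, each within sup-distance $\sigma$ of a centre $w_0$. For a given cell write $\tilde w=(w-w_0)/\sigma$. Expanding $e^{2\langle\tilde w,\tilde w'\rangle}$ gives
\[
\widetilde K^\sigma(w,w')=\sum_{j\in\mathbb N_0^{2d}}\Psi_j(w)\Psi_j(w'),\qquad
\Psi_j(w)=(2^{|j|}/j!)^{1/2}\,\tilde w^je^{-|\tilde w|^2},
\]
in multi-index notation, and $\Psi_j^2\le2^{|j|}/j!$ on the cell. The contribution $T$ of this cell to $T_\nu$ is a compression of the Gram matrix of the $\Psi_j$ in $L_2(\text{cell},\nu\otimes P_\X)$. Eigenvalue interlacing, Hadamard's inequality and $\log(1+x)\le x^p/p$ now yield
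\[
\log\det(I+sT)\le\sum_j\log\Big(1+\frac{s2^{|j|}}{j!}\Big)
\le\frac{s^p}p\Big(\sum_{l\ge0}(2^l/l!)^p\Big)^{2d}\lesssim s^pp^{-2d-1},
\]
where the last step uses $2^l/l!\le e^{2e-l}$. Sum over the cells, using the subadditivity of $T\mapsto\log\det(I+sT)$ on positive semi-definite operators.
\end{proof}

\subsection{Bounding the Approximation Error}

\begin{proposition}\label{approx}
There is $f_0\in\mathcal H_{K^\sigma}$ with $\|f_0\|_\infty\lesssim1$ and $\|f_0\|^2\lesssim\sigma^{-2d}$, such that $\Ep(f_0)\lesssim\sigma^\beta$ in case (i) of Theorem \ref{rates} and $\Ep(f_0)\lesssim\sigma^{2\alpha}$ in case (ii).
\end{proposition}

\begin{proof}
Conditioning on $(x,x')$ gives
\begin{equation}\label{excess}
\Ep(f)=\int|\eta|\,|f-f^*|\quad\text{(hinge, $|f|\le1$)},\qquad
\Ep(f)=\int(\eta_++\eta_-)(f-f^*)^2\quad\text{(square)}.
\end{equation}
Let $G$ be standard Gaussian in $\R^{2d}$, let $\varphi_\sigma$ be the density of $\sigma G/2$, and put $\mathcal G_\sigma g(w)=\E g(w+\sigma G/2)$. The map $\Psi(w)=(\pi\sigma^2)^{d/2}\varphi_\sigma(\cdot-w)\in L_2(\R^{2d})$ represents $\widetilde K^\sigma$. Hence $\mathcal G_\sigma g$ has norm at most $(\pi\sigma^2)^{-d/2}\|g\|_{L_2}$ in $\mathcal H_{\widetilde K^\sigma}$. The same bound holds for $\mathcal G_{j\sigma}g=\mathcal G_\sigma\mathcal G_{\sigma\sqrt{j^2-1}}\,g$, $j\ge1$.

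(i) If $\eta\equiv0$, take $f_0=0$. Otherwise let
\[
g(w)=\sgn\big(\dist(w,\{\eta<0\})-\dist(w,\{\eta>0\})\big)
\]
on the ball $|w|\le2\max_{w'\in\X^2}|w'|$, and let $g=0$ outside it. Then $g$ is skew-symmetric, and $g(w+h)=f^*(w)$ whenever $\eta(w)\ne0$ and $|h|<\Delta(w)/2$. For $f_0=\mathcal G_\sigma g$ we obtain $|f_0|\le1$ and
\[
\Ep(f_0)\le2\,\E\int_{\{\Delta\le\sigma|G|\}}|\eta|\lesssim\sigma^\beta.
\]

(ii) Let $g_0=\sum_{j=1}^m(-1)^{j+1}\binom mj\mathcal G_{j\sigma}g$. By Minkowski's inequality and \eqref{besov} with $h=\sigma G/2$, we have $\|g_0-f^*\|_{L_2(P_\X^2)}\lesssim\sigma^\alpha$. Take for $f_0$ the skew-symmetric part of $g_0$. This does not increase the RKHS norm, the supremum norm or the distance to $f^*$.
\end{proof}

\subsection{Learning Rates with Hinge Loss and Square Loss}

\begin{proof}[Proof of Theorem \ref{rates}]
Both losses satisfy the truncation, symmetry, boundedness and Lipschitz conditions of Assumption \ref{loss} with $B=L=4$. We check the variance bound and calibration together. Let $|f|\le1$. By Jensen's inequality, $P(Q\phi_f-Q\phi_{f^*})^2\le P^2(\phi_f-\phi_{f^*})^2$. Also $\mathcal E(f)=\int_E|\eta|$, where $E=\{\eta>0,f<0\}\cup\{\eta<0,f\ge0\}$, and $|f-f^*|\ge|f^*|$ on $E$.

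For the hinge loss, \eqref{excess} gives $\mathcal E(f)\le\Ep(f)$. Splitting at $|\eta|=u$ gives
\[
P^2(\phi_f-\phi_{f^*})^2\le\int(f-f^*)^2\le4C_*u^q+2\Ep(f)/u.
\]
Optimizing over $u$ proves \eqref{variance} with $\tau=q/(q+1)$ and $V\lesssim1$.

For the square loss, \eqref{excess} gives $P^2(\phi_f-\phi_{f^*})^2\le16\Ep(f)$, so we may take $\tau=1$ and $V=16$. It also gives $\int_E\eta^2\le\Ep(f)$. Hence $\mathcal E(f)\le C_*u^{q+1}+\Ep(f)/u$, and optimizing yields $\mathcal E(f)\lesssim\Ep(f)^{(q+1)/(q+2)}$. When $q=\infty$, take $u=1/2$ in both optimizations.

The proof of Theorem \ref{main} used Assumption \ref{capacity} only through \eqref{logdet}. By Proposition \ref{gaussdet} we may therefore apply the theorem with $p=\log2/(4\log n)\le1/4$ and with $f_0$ from Proposition \ref{approx}. Then $\lambda^{-p}=2^{b/4}$ and $\Lambda\lesssim(n\sigma^{2\varrho})^{-1}\log^{2d+1}n$. Since $1\le n\sigma^{2\varrho}\le n$ and $1\le2-\tau-p+p\tau\le2-\tau$, we obtain
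\[
\Ep(\bfz)\lesssim\lambda\sigma^{-2d}+\Ep(f_0)+t\,(n\sigma^{2\varrho})^{-\frac1{2-\tau}}\log^{2d+1}n.
\]
For the stated $\sigma$ and $\lambda$, the right-hand side is $\lesssim t\sigma^\beta\log^{2d+1}n$ in case (i) and $\lesssim t\sigma^{2\alpha}\log^{2d+1}n$ in case (ii). The calibration inequalities above complete the proof.
\end{proof}

\end{document}
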